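\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\lmu}{\underline{\boldsymbol{\mu}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\vep}{\varepsilon}

\begin{document}

\title{{\bf Interval Estimation of Nonnegative Variable Means via
Scale-Free Inverse Sampling}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that inverse sampling needs no bound on the variable to produce a lower
confidence limit for its mean. Sampling is stopped when the effective sample size
reaches a prescribed integer. The exact limit of inverse binomial sampling,
computed at level $\de/3$ and rescaled by the sample sum, is then valid at level
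$\de$ for every nonnegative distribution. A refined limit has the same
finite-sample guarantee and, under a finite third moment, is asymptotically as
tight as the normal approximation.
\end{abstract}

\section{Scale-Free Inverse Sampling}

Many Monte Carlo computations estimate the mean of a nonnegative variable whose
order of magnitude is unknown. When the variable lies in $[0,1]$, one can sample
until the sum reaches a threshold $\ga$ \cite{Dagum, Chen07}. This extends
inverse binomial sampling \cite{Haldane}, and Chen \cite{Chen08} has derived
confidence limits for it from Hoeffding's inequality. In that scheme the bound on
the variable is the unit in which successes are counted. A bound that is too
large by some factor multiplies the sample size by about that factor. Without a
bound, as is common for importance sampling weights, there is no unit at all.

We ask whether the data can supply the unit. Let $X \ge 0$ have mean
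$\mu \in (0,\infty)$, let $X_1, X_2, \ldots$ be i.i.d.\ copies of $X$, and let
$\ga$ be a positive integer. Put
\[
S_n = \sum_{i=1}^n X_i, \qquad K_n = \frac{S_n^2}{\sum_{i=1}^n X_i^2},
\]
with $K_n = 0$ if $S_n = 0$. The statistic $K_n$ is the usual {\it effective
sample size} \cite{Kish}. It is unchanged by scaling, and for a Bernoulli
variable it is the number of successes. We therefore study the following
{\it scale-free inverse sampling} scheme:

\medskip
{\it Stop at the first sample size $\bn$ for which $K_{\bn} \ge \ga$.}
\medskip

Since $K_n \ge S_n / \max_{i \le n} X_i \to \infty$ almost surely, the scheme
terminates. If $X \le 1$, then $K_n \ge S_n$, so it never takes more samples
than the scheme of \cite{Chen08}.

No finite upper confidence limit is possible here \cite{Bahadur}. Indeed, an atom
of small mass $\eta$ at $\eta^{-2}$ hardly changes the law of the stopped sample
but makes the mean arbitrarily large. The question thus concerns intervals of the
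form $(\lmu, \infty)$.

For related stopping rules, asymptotic guarantees are given in
\cite{Nadas, Agarwal}, while \cite{Chatterjee} shows that rules based on the
sample variance can stop far too early. For a {\it fixed} sample size, strong
distribution-free lower limits have recently been established. These include
Gaffke's limit \cite{Gaffke}, which is valid \cite{Vlassis} and asymptotically
efficient \cite{MingB}, and the limits of \cite{MingA, Zhu}. Betting methods
\cite{Waudby} permit optional stopping. All these finite-sample methods require
only independence and a common mean, and we shall see that under those
assumptions alone our explicit limit can fail with probability one. We know of no
earlier distribution-free confidence limit designed for the above scheme.

\section{Interval Estimation}

For $n \ge \ga$ and $\alpha \in (0,1)$, define $p_n(\alpha) \in (0,1)$ by
\[
B_n(p_n(\alpha)) = \alpha, \qquad
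B_n(p) = \sum_{j = \ga}^n \binom{n}{j} p^j (1-p)^{n-j}.
\]
For a Bernoulli variable, $p_{\bn}(\de)$ is the classical exact lower limit of
inverse binomial sampling. To extend it, define for $x \in [0,\infty)^n$
\[
\prod_{i=1}^n (1 - x_i + x_i z) = \sum_{j \ge 0} b_j(x) z^j, \qquad
\T(x) = \sum_{j \ge \ga} b_j(x).
\]
If all $x_i \le 1$, then $\T(x)$ is the probability of at least $\ga$ successes
in independent trials with success probabilities $x_i$. We use the same
polynomial when some $x_i$ exceed $1$. Our basic result is the following.

\begin{theorem} \label{thm1}
Let $\de \in (0,1)$ and $c \in (0,1]$. If at least $\ga$ of $X_1, \ldots, X_n$
are positive, let $\boldsymbol{t}_n$ be the smallest positive root $t$ of
$\T(tX_1, \ldots, tX_n) = c$, and put
\[
\lmu_n = \frac{p_n(c\de)}{\boldsymbol{t}_n}.
\]
Otherwise put $\lmu_n = 0$. Then
\[
\Pr \{ \lmu_n < \mu \ \text{for all } n \} \ge 1 - \de.
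\]
In particular, $\Pr\{ \lmu_{\bn} < \mu \} \ge 1 - \de$.
\end{theorem}

Appendix A proves this, and shows that the root exists and can be found by
bisection. The number $1/\boldsymbol{t}_n$ is the unit supplied by the data. For
a Bernoulli variable and $c = 1$ we have $\boldsymbol{t}_{\bn} = 1$, so
$\lmu_{\bn}$ is the classical limit. Its error probability equals $\de$ whenever
$\mu = p_m(\de)$ for some $m$. Thus the extension to all nonnegative variables
costs nothing in the Bernoulli case.

At the price of a factor $3$ in the error probability, the unit can simply be
taken to be $S_n/\ga$. This gives explicit formulas.

\begin{theorem} \label{thm2}
For every $\de \in (0,1)$,
\[
\Pr \left\{ \frac{S_n}{\ga} \, p_n \Big( \frac{\de}{3} \Big) < \mu
\ \text{ for all $n$ such that } K_n \ge \ga \right\} \ge 1 - \de.
\]
Moreover, if $\ga \ge 2$, $\vep \ge \frac{1}{\ga - 1}$ and
$\lambda = \frac{\ga}{1+\vep}$, then
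\[
\Pr \left\{ \frac{S_n}{n} \ge (1+\vep)\mu
\ \text{ for some $n$ such that } K_n \ge \ga \right\}
\le 3 \sum_{j \ge \ga} \frac{e^{-\lambda} \lambda^j}{j!}.
\]
\end{theorem}

See Appendix B for the proof. The second inequality says that a sample mean with
a large effective sample size is unlikely to be much too high. This holds however
heavy the tail of $X$ is, and even if the sample size is chosen after inspecting
the whole sequence.

Although the limit of Theorem \ref{thm1} holds for all $n$ at once, it loses
nothing to first order at the time $\bn$. Let $z_\de$ denote the upper
$\de$-quantile of the standard normal distribution.

\begin{theorem} \label{thm3}
Suppose that $\E[X^3] < \infty$ and that $X$ has variance $\sigma^2 > 0$. Fix
$\de \in (0,1)$ and take $c = 1 - \frac{1}{\ga}$ in Theorem \ref{thm1}. Then,
almost surely as $\ga \to \infty$,
\[
\frac{\bn}{\ga} \to 1 + \frac{\sigma^2}{\mu^2}, \qquad
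\lmu_{\bn} = \frac{S_{\bn}}{\bn} - (z_\de + o(1)) \frac{\sigma}{\sqrt{\bn}}.
\]
Furthermore, $\Pr \{ \lmu_{\bn} < \mu \} \to 1 - \de$.
\end{theorem}

This is proved in Appendix C. For comparison, let $X \in [0,1]$. To place the
lower limit at a small relative distance $\vep$ below the estimate, with
one-sided error $\de$, the method of \cite{Chen08} and those of Theorems
\ref{thm2} and \ref{thm3} need asymptotically
\[
2 \ln \frac{1}{\de} \cdot \frac{\mu(1-\mu)}{\vep^2 \mu^2}, \qquad
z_{\de/3}^2 \, \frac{\sigma^2}{\vep^2 \mu^2}, \qquad
z_{\de}^2 \, \frac{\sigma^2}{\vep^2 \mu^2}
\]
samples, respectively. For $\de = 0.025$ the leading constants are $7.38$, $5.73$
and $3.84$. In addition, $\sigma^2$ is at most $\mu(1-\mu)$ and may be far
smaller.

The last theorem concerns the constant $3$ and the assumption of identical
distribution. It also covers the rule obtained from \cite{Chen08} by replacing
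the known bound with the sample maximum. The ratio of maximum to sum was proposed
as a diagnostic in \cite{Chatterjee}.

\begin{theorem} \label{thm4}
{\rm (I)} For every $\alpha \in (0, \frac12)$,
\[
\sup \, \Pr \left\{ \frac{S_n}{\ga} \, p_n(\alpha) \ge \mu
\ \text{ for some $n$ such that } S_n \ge \ga \max_{i \le n} X_i > 0 \right\}
= 2\alpha,
\]
where the supremum is over all $\ga$ and all distributions of $X$. Hence the
constant $3$ in the first inequality of Theorem \ref{thm2} cannot be replaced by
a number less than $2$.

{\rm (II)} For every $a > 1$ there are independent nonnegative variables
$X_1, X_2, \ldots$, each with mean $1$, such that for every $\ga$, almost surely
$\bn < \infty$ and $S_{\bn}/\bn \ge a$.
\end{theorem}

Appendix D contains the proof. Markov's inequality gives
$n p_n(\alpha) \ge \ga \alpha$, so the limit of Theorem \ref{thm2} is always at
least a fixed fraction of the sample mean. By (II), no lower limit that is valid
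for all independent sequences with a common mean has this property at the time
$\bn$. In particular, Theorem \ref{thm2} cannot be obtained from a betting
confidence sequence.

\section{Conclusion}

For lower confidence limits, inverse sampling can dispense with the bound on the
variable if successes are counted by the effective sample size. The classical
exact limit then extends to every nonnegative distribution, with guaranteed
coverage at every threshold. The best constant in the simultaneous explicit
formula is $2$ for the rule based on the sample maximum. For the rule based on
the effective sample size it lies between $2$ and $3$, and we have not
determined it.

\appendix

\section{Proof of Theorem 1}

The statistic $\T(pX_1, \ldots, pX_n)$ is unbiased for the polynomial
$B_n(p\mu)$, but it can be negative. We shall truncate it and follow it backward
in $n$. Running symmetric statistics backward is a known route to simultaneous
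bounds \cite{Manole}. The sign argument in Lemma \ref{lem3} is the one used at a
fixed sample size in \cite{MingA, Zhu}.

For $x \in [0,\infty)^n$, put $\T_j(x) = \sum_{k \ge j} b_k(x)$, so that
$\T_0 = 1$ and $\T_\ga = \T$. Put also
\[
q_j(x,t) = \sum_{|J| = j} \ \prod_{i \in J} x_i \prod_{i \notin J} (1 - t x_i),
\]
where $J$ ranges over subsets of $\{1, \ldots, n\}$. Then
$b_j(tx) = t^j q_j(x,t)$ and $\partial_t q_j = -(j+1) q_{j+1}$. By telescoping,
\begin{equation} \label{der}
\frac{d}{dt} \T_j(tx) = j t^{j-1} q_j(x,t), \qquad j \ge 1.
\end{equation}
Let $x^{(i)}$ be $x$ with its $i$-th coordinate deleted. For all the functions
used here, this is the same as setting that coordinate to zero. The definitions
give
\begin{equation} \label{aff}
\T(x) = \T(x^{(i)}) + x_i b_{\ga-1}(x^{(i)})
\end{equation}
and $\sum_i x_i b_{\ga-1}(x^{(i)}) = \ga b_\ga(x)$. Therefore
\begin{equation} \label{del}
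\frac1n \sum_{i=1}^n \T(t x^{(i)}) = \T(tx) - \frac{t}{n} \frac{d}{dt} \T(tx).
\end{equation}
For $x = (1, \ldots, 1)$ and $n > \ga$ this reads
\begin{equation} \label{bin}
B_{n-1}(t) = B_n(t) - \frac{t}{n} B_n'(t).
\end{equation}

Let $d(x)$ be the number of positive coordinates of $x$. If $j < d(x)$, then
$q_j(x, \cdot)$ has degree $d(x) - j$, and by Rolle's theorem all its roots are
real and positive. Let $\tau_j(x)$ be the smallest root. If $j \ge d(x)$, then
$q_j(x,\cdot)$ is a nonnegative constant and we put $\tau_j(x) = \infty$. Note
that $\tau_0 \le \tau_1 \le \cdots$, that $q_j(x,t) \ge 0$ for
$0 \le t < \tau_j(x)$, and that $\tau_j(sx) = \tau_j(x)/s$ for $s > 0$.

The first lemma uses the classical representation of the critical points of a
polynomial as eigenvalues.

\begin{lemma} \label{lem1}
The function $1/\tau_j$ is continuous on $[0,\infty)^n$ and nondecreasing in each
coordinate.
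\end{lemma}

\begin{proof}
Let $A(x) = \mathrm{diag}(x) - x x^\top / \sum_i x_i$, with $A(0) = 0$. Then
\[
v^\top A(x) v = \min_{a \in \mathbb{R}} \sum_i x_i (v_i - a)^2 .
\]
Thus $A(x)$ is nondecreasing in $x$ in the semidefinite order, and
$0 \preceq A(x) \preceq \mathrm{diag}(x)$. In particular $A$ is continuous at $0$
as well as elsewhere. Let $\Delta x$ be the vector of eigenvalues of $A(x)$ in
decreasing order. By the min-max principle, $\Delta$ is a continuous,
coordinatewise nondecreasing map of $[0,\infty)^n$ into itself. For $x \ne 0$,
the formula for the determinant of a rank-one perturbation gives
\[
q_0(\Delta x, t) = \det(I - tA(x))
= q_0(x,t) \left( 1 + \frac{t}{\sum_i x_i} \sum_i \frac{x_i^2}{1 - t x_i} \right)
= \frac{q_1(x,t)}{\sum_i x_i}.
\]
By iteration, $q_0(\Delta^j x, \cdot)$ is a positive multiple of $q_j(x,\cdot)$
for $j \le d(x)$, and $\Delta^j x = 0$ for $j \ge d(x)$. Hence $1/\tau_j(x)$ is
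the largest coordinate of $\Delta^j x$.
\end{proof}

Fix $c \in (0,1]$. With $\I$ denoting an indicator, define
\[
W(x) = \T \big( \min\{1, \tau_\ga(x)\} \, x \big), \qquad
H(x) = \min\{ W(x), c \},
\]
\[
f(x,t) = \ga t^{\ga-1} q_\ga(x,t) \, \I\{ t < \tau_\ga(x) \} \ge 0.
\]
The function $W$ is symmetric, and it is continuous by Lemma \ref{lem1}. By
(\ref{der}),
\begin{equation} \label{int}
W(tx) = \int_0^t f(x,s) \, ds, \qquad t \ge 0 .
\end{equation}
If $d(x) < \ga$, then $W(tx) = \T(tx) = 0$ for all $t$.

\begin{lemma} \label{lem2}
{\rm (i)} If $\tau_{\ga-1}(x) \le 1$, then $W(x) \ge 1$.

{\rm (ii)} If $d(x) \ge \ga$, the equation $\T(tx) = c$ has a smallest positive
root $\xi_c(x) \le \tau_{\ga-1}(x)$, and $W(tx) \ge c$ if and only if
$t \ge \xi_c(x)$.

{\rm (iii)} $H$ is nondecreasing and concave in each coordinate separately.
\end{lemma}

\begin{proof}
Suppose that $d(x) \ge \ga$, and write $\tau_j = \tau_j(x)$. For $j < \ga$ we
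have $b_j(\tau_j x) = 0$. Thus $\T_1(\tau_0 x) = 1$, and by (\ref{der}),
\[
\T_{j+1}(\tau_j x) = \T_j(\tau_j x) \ge \T_j(\tau_{j-1} x),
\qquad 1 \le j < \ga.
\]
It follows that $\T(\tau_{\ga-1} x) \ge 1$. The function $W(tx)$ is continuous
and nondecreasing in $t$, vanishes at $t = 0$, and equals $\T(tx)$ for
$t \le \tau_{\ga-1}$. This gives (i) and (ii).

For (iii), fix all coordinates except $x_i = s$. By Lemma \ref{lem1}, the set of
$s$ with $\tau_{\ga-1}(x) > 1$ is an interval $[0, s_0)$, where
$0 \le s_0 \le \infty$. By (i), $W \ge 1$ for $s \ge s_0$. If $s_0 = 0$, then $H$
is constant. If $s_0 > 0$, then $W = \T$ for $s < s_0$. By (\ref{aff}), $\T$ is
affine in $s$, and its slope $q_{\ga-1}(x^{(i)}, 1)$ is nonnegative because
$\tau_{\ga-1}(x^{(i)}) > 1$. If $s_0$ is finite, this affine function is at least
$1$ at $s_0$, by the continuity of $W$. Hence $H = \min\{\T, c\}$ for all
$s \ge 0$, which proves (iii).
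\end{proof}

To compute $\xi_c(x)$ by bisection, note that a positive $t$ is less than
$\xi_c(x)$ if and only if $\T(tx) < c$ and $b_j(tx) \ge 0$ for all $j \ge \ga$.
Necessity follows from (ii). For sufficiency, Taylor's formula gives
$q_\ga(x,s) = \sum_{j \ge \ga} \binom{j}{\ga} q_j(x,t)(t-s)^{j-\ga} \ge 0$ for
$s \le t$, so $\T(sx)$ is nondecreasing on $[0,t]$.

In the next two lemmas $\mu = 1$ and $\bX_n = (X_1, \ldots, X_n)$. An event is
called {\it decreasing} if its indicator is a coordinatewise nonincreasing Borel
function of finitely many $X_i$. For $t$ in a compact subset of $[0,1)$, every
integrand below is bounded in absolute value by a constant times
$\prod_{i \le n}(1 + X_i)$. So all expectations are finite and Fubini's theorem
applies.

\begin{lemma} \label{lem3}
Let $n > \ga$, let $D$ be a decreasing event, and put
$F(t) = \E[f(\bX_n, t) \I_D]$. Then $F(t)/B_n'(t)$ is nondecreasing on $(0,1)$.
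\end{lemma}

\begin{proof}
Since $B_n'(t) = \ga \binom{n}{\ga} t^{\ga-1}(1-t)^{n-\ga}$, the ratio is a
positive constant times $\E[r(\bX_n,t) \I_D]$, where
\[
r(x,t) = \I\{t < \tau_\ga(x)\} \sum_{|J| = \ga} \ \prod_{i \in J} x_i
\prod_{i \notin J} \frac{1 - t x_i}{1 - t}.
\]
As $q_\ga$ vanishes at $\tau_\ga$, the function $r(x, \cdot)$ is continuous and
piecewise smooth on $(0,1)$. For $t \ne \tau_\ga(x)$,
\[
\partial_t r(x,t) = (1-t)^{\ga - n - 1} \sum_{i=1}^n (1 - x_i) \,
q_\ga(x^{(i)}, t) \, \I\{t < \tau_\ga(x)\}.
\]
Fix $t$ and $i$, condition on all variables other than $X_i$, and consider
\[
h(X_i) = q_\ga(\bX_n^{(i)}, t) \, \I\{t < \tau_\ga(\bX_n)\} \, \I_D.
\]
If $t \ge \tau_\ga(\bX_n^{(i)})$, then $h$ is identically zero by Lemma
\ref{lem1}. Otherwise the first factor is a nonnegative constant and the other
two are nonincreasing in $X_i$. In both cases $h$ is nonincreasing. Since
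$\E[X_i] = 1$,
\[
\E[(1 - X_i) h(X_i)] = \E[(1 - X_i)(h(X_i) - h(1))] \ge 0.
\]
Hence $\E[\partial_t r(\bX_n,t) \I_D] \ge 0$, and the lemma follows by
integration in $t$.
\end{proof}

\begin{lemma} \label{lem4}
Let $n > \ga$ and $\alpha \in (0,1)$. Let $D$ be a decreasing event that is
invariant under permutations of $X_1, \ldots, X_n$. Then
\[
\E[ H(p_{n-1}(\alpha) \bX_{n-1}) \I_D ] \le \E[ W(p_n(\alpha) \bX_n) \I_D ].
\]
\end{lemma}

\begin{proof}
We first claim that for all $x \in [0,\infty)^n$ and $t > 0$,
\begin{equation} \label{step}
\frac1n \sum_{i=1}^n H(t x^{(i)}) \le W(tx) - \frac{t}{n} f(x,t).
\end{equation}
If $t \ge \tau_\ga(x)$, the right side is at least $1$ by Lemma \ref{lem2}(i). If
$t < \tau_\ga(x)$, then $t < \tau_\ga(x^{(i)})$ by Lemma \ref{lem1}. In that case
$H(tx^{(i)}) \le \T(tx^{(i)})$, and (\ref{step}) follows from (\ref{del}).

Write $p = p_n(\alpha)$ and $p' = p_{n-1}(\alpha)$. By (\ref{bin}), we have
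$p < p' < 1$ and
\[
\int_p^{p'} B_n'(t) \, dt = B_n(p') - B_{n-1}(p') = \frac{p'}{n} B_n'(p').
\]
Lemma \ref{lem3} therefore gives $\int_p^{p'} F(t)\,dt \le \frac{p'}{n} F(p')$.
By the exchangeability of $X_1, \ldots, X_n$, together with (\ref{step}) and
(\ref{int}),
\begin{align*}
\E[H(p' \bX_{n-1}) \I_D]
&= \frac1n \sum_{i=1}^n \E[H(p' \bX_n^{(i)}) \I_D] \\
&\le \E[W(p \bX_n) \I_D] + \int_p^{p'} F(t)\,dt - \frac{p'}{n} F(p')
\le \E[W(p \bX_n) \I_D]. \qedhere
\end{align*}
\end{proof}

We can now complete the proof of Theorem \ref{thm1}. The root
$\boldsymbol{t}_n = \xi_c(\bX_n)$ exists by Lemma \ref{lem2}(ii). Since $\lmu_n$
scales with the data, we may assume that $\mu = 1$. For $n \ge \ga$, put
$p_n = p_n(c\de)$ and $Y_n = H(p_n \bX_n) \in [0,c]$. By Lemma \ref{lem2}(ii),
$\lmu_n \ge 1$ if and only if $Y_n = c$.

Fix $m \ge \ga$. For $\ga \le n \le m$, define
\[
D_n = \{ Y_k < c \text{ for } n \le k \le m \}, \qquad
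Z_n = Y_n \I_{D_n} + c \, (1 - \I_{D_n}).
\]
Then $Z_m = Y_m$, and $Z_{n-1} - Z_n = (Y_{n-1} - Y_n) \I_{D_n}$ for $n > \ga$.
The event $D_n$ is decreasing by Lemma \ref{lem2}(iii), and it is invariant under
permutations of $X_1, \ldots, X_n$. On $D_n$ we have $Y_n = W(p_n \bX_n)$. So
Lemma \ref{lem4} gives $\E[Z_{n-1}] \le \E[Z_n]$. Applying Jensen's inequality to
$H$ in one coordinate at a time, we obtain
\[
c \, (1 - \Pr(D_\ga)) \le \E[Z_\ga] \le \E[Y_m] \le H(p_m, \ldots, p_m)
\le B_m(p_m) = c \de.
\]
Letting $m \to \infty$ proves the theorem.

\section{Proof of Theorem 2}

The conditions of the next lemma say that the signed distribution $(b_j(u))$ has
mean $\ga$ and nonnegative variance. The proof is by the method of steepest
descent, and expresses $\pi \T(u)$ as an average of angles that exceed $\pi/3$.

\begin{lemma} \label{lem5}
If $u \in [0,\infty)^n$, $\sum_k u_k = \ga$ and $\sum_k u_k^2 \le \ga$, then
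$\T(u) \ge \frac13$.
\end{lemma}

\begin{proof}
Discard the zero coordinates. Splitting $u_1$ into two coordinates $u_1 - \eta$
and $\eta$, and then letting $\eta \to 0$, we may assume that
$v = \ga - \sum_k u_k^2 > 0$. Then $n > \ga$ by the Cauchy--Schwarz inequality,
and fewer than $\ga$ coordinates equal $1$. The rational function
\[
\phi(w) = (1+w)^{-\ga} \prod_k (1 + u_k w) = \sum_j b_j(u) (1+w)^{j - \ga}
\]
therefore has poles at $-1$ and $\infty$. Its zeros are real, and
$\phi(w) = 1 + v w^2/2 + O(w^3)$ near $0$. In the open upper half-plane, a
continuous argument of $\phi$ is
\[
\Theta(w) = \sum_k \arg(1 + u_k w) - \ga \arg(1 + w),
\]
where each $\arg$ is taken in $(0,\pi)$.

First, we show that $\Theta > 0$ on the ray $\arg w = \pi/3$. Let
$g(y) = (1 + y + y^2)^{-1}$. Then
$\arg(1 + r e^{\ii\pi/3}) = \frac{\sqrt3}{2} \int_0^r g(y)\,dy$, and so
\[
\Theta(r e^{\ii\pi/3}) = \frac{\sqrt3 \, \ga}{2} \int_0^r
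\Big[ \sum_k \frac{u_k}{\ga} \, g(u_k y) - g(y) \Big] dy.
\]
On $[0,\infty)$ the function $g$ is strictly decreasing, and it is convex because
$g'' = 6y(1+y) g^3$. By Jensen's inequality, the bracket is at least
$g(y \sum_k u_k^2/\ga) - g(y)$, which is positive for $y > 0$.

Second, we construct a path. For $s < 1$ near $1$, the equation $\phi(w) = s$ has
a solution $w(s) \sim \ii \sqrt{2(1-s)/v}$. Continue this solution as $s$
decreases, choosing any branch at a critical point of $\phi$. Because $\phi$ is
rational with a pole at $\infty$, this gives a continuous, piecewise analytic
path of finite length. Stop at the first value $s_1 \in [0,1)$ for which
$w_1 = w(s_1)$ is real. There is such a value, since the zeros of $\phi$ are
real.

For $s_1 < s < 1$, the function $\Theta(w(s))$ is continuous, takes values in
$2\pi\mathbb{Z}$, and tends to $0$ as $s \to 1$. Hence it is zero, and the path
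does not meet the ray $\arg w = \pi/3$. As the path starts in the direction
$\pi/2$,
\begin{equation} \label{angle}
\frac{\pi}{3} < \theta(s) := \arg w(s) < \pi, \qquad s_1 < s < 1.
\end{equation}
Thus $w_1 \le 0$. Also $w_1 \notin \{0, -1\}$, because $\phi(w_1) = s_1 < 1$.

Third, we show that $w_1 < -1$. Suppose instead that $-1 < w_1 < 0$. For $a > 0$,
as $w \to w_1$ in the upper half-plane, the ratio
$\arg(1 + aw)/\operatorname{Im} w$ tends to $a/(1 + a w_1)$ if $1 + a w_1 > 0$,
and to $+\infty$ otherwise. Since $\Theta(w(s)) = 0$, it follows that
$1 + u_k w_1 > 0$ for all $k$ and that $\phi'(w_1) = 0$. On the real interval
$[w_1, 0]$ we then have $\phi > 0$ and
\[
\frac{\phi'(w)}{\phi(w)} = \frac{w \, \kappa(w)}{(1+w)^2}, \qquad
\kappa(w) = \sum_k u_k (1 - u_k) \frac{1 + w}{1 + u_k w}.
\]
Here $\kappa(w_1) = 0$ and
$\kappa'(w) = \sum_k u_k (1-u_k)^2 (1 + u_k w)^{-2} \ge 0$. So $\phi' \le 0$ on
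$[w_1, 0]$, and $\phi(w_1) \ge \phi(0) = 1$. This is a contradiction.

Finally, the residues of $(1+w)^{j-\ga}/w$ at $0$ and $-1$ add up to $1$ if
$j \ge \ga$, and to $0$ if $j < \ga$. So the residues of $\phi(w)/w$ add up to
$\T(u)$. For $s_2$ near $1$, let $\Gamma$ be the curve that runs counterclockwise
along a circle centered at $0$ from $|w(s_2)|$ to $w(s_2)$, and then follows the
path to $w_1$. Together with its mirror image, it forms a closed curve that winds
once around each of $0$ and $-1$. Hence
\[
\pi \T(u) = \operatorname{Im} \int_\Gamma \phi(w) \frac{dw}{w}.
\]
As $s_2 \to 1$, the contribution of the arc tends to $\pi/2$. That of the path is
\[
\int_{s_2}^{s_1} s \, d\theta(s) \ \longrightarrow \
\pi s_1 - \frac{\pi}{2} + \int_{s_1}^1 \theta(s) \, ds,
\]
by integration by parts. With (\ref{angle}) we conclude that
\[
\T(u) = s_1 + \frac1\pi \int_{s_1}^1 \theta(s) \, ds \ge \frac13. \qedhere
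\]
\end{proof}

The next comparison is known \cite{Anderson}; we include the short proof. Write
$P(\lambda) = \sum_{j \ge \ga} e^{-\lambda} \lambda^j / j!$.

\begin{lemma} \label{lem6}
If $0 < \lambda \le \ga - 1$ and $n \ge \ga$, then
$p_n(P(\lambda)) \ge \lambda/n$.
\end{lemma}

\begin{proof}
For $n > \ga$, the function $B_n$ is convex on $[0, \frac{\ga-1}{n-1}]$. Taking
$t = \frac{\lambda}{n-1}$ and using (\ref{bin}), we get
\[
B_n \Big( \frac{\lambda}{n} \Big) = B_n \Big( t - \frac tn \Big)
\ge B_n(t) - \frac tn B_n'(t) = B_{n-1} \Big( \frac{\lambda}{n-1} \Big).
\]
So $B_n(\lambda/n)$ is nondecreasing in $n \ge \ga$, and is at most its limit
$P(\lambda)$.
\end{proof}

To prove Theorem \ref{thm2}, take $c = \frac13$ in Theorem \ref{thm1}. If
$K_n \ge \ga$, then $u = \ga \bX_n / S_n$ satisfies $\sum_k u_k = \ga$ and
$\sum_k u_k^2 = \ga^2/K_n \le \ga$. Lemma \ref{lem5} and the intermediate value
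theorem give $\boldsymbol{t}_n \le \ga/S_n$. Hence
$\frac{S_n}{\ga} p_n(\frac{\de}{3}) \le \lmu_n$, and the first inequality
follows.

The second inequality is trivial if $3P(\lambda) \ge 1$. Otherwise put
$\de = 3P(\lambda)$. Since $\lambda \le \ga - 1$, Lemma \ref{lem6} gives
$\frac{S_n}{\ga} p_n(\frac{\de}{3}) \ge \frac{S_n}{(1+\vep) n}$. So the second
inequality follows from the first.

\section{Proof of Theorem 3}

We shall show that $\T(tu)$ rises from $\frac16$ to nearly $1$ within a distance
$o(\ga^{-1/2})$ of $t = 1$. The first lemma rests on a smoothing argument of
Bollob\'as \cite{Bollobas}.

\begin{lemma} \label{lem7}
If $y \in [0,\infty)^n$, $\sum_i y_i < \ga$ and $0 < r \le 1$, then
$\sum_{j \ge \ga} b_j(y) r^{j - \ga} < 1$.
\end{lemma}

\begin{proof}
The sum is symmetric in $y$ and affine in each coordinate. Among its maximizers
with a given value of $\sum_i y_i$, choose one with the fewest positive
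coordinates. As a function of two positive coordinates $y_i, y_k$ with fixed sum,
it has the form $a + a' y_i y_k$. If $a' \le 0$, one of the two could be moved to
zero without decreasing the value. So $a' > 0$, and therefore $y_i = y_k$.

Thus all $d(y)$ positive coordinates are equal. If $d(y) < \ga$, the sum is zero.
Otherwise their common value is less than $1$, so $(b_j(y))$ is a binomial
distribution with $b_0(y) > 0$, and the sum is less than $1$.
\end{proof}

\begin{lemma} \label{lem8}
Let $y \in [0,\infty)^n$, $w > 0$ and $y_i' = y_i (1+w)/(1 + y_i w)$. If
$\sum_i y_i < \ga$ and $\sum_i y_i' < \ga$, then
\[
W(y) \le (1+w)^{-\ga} \prod_i (1 + y_i w).
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem7} with $r = 1$ gives $W(y) < 1$. Hence $\tau_\ga(y) > 1$ by Lemma
\ref{lem2}(i), and $W(y) = \T(y)$. The identity
\[
1 - y_i + y_i (1+w) z = (1 + y_i w)(1 - y_i' + y_i' z)
\]
shows that $b_j(y) = (1+w)^{-j} b_j(y') \prod_i (1 + y_i w)$. Sum over
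$j \ge \ga$ and apply Lemma \ref{lem7} to $y'$ with $r = 1/(1+w)$.
\end{proof}

\begin{lemma} \label{lem9}
Fix $C > 0$ and let $c = 1 - \frac1\ga$. As $\ga \to \infty$, we have
$\xi_c(u) = 1 + O(\ga^{-2/3} \ln \ga)$, uniformly over nonnegative vectors $u$
with
\[
\sum_i u_i = \ga, \qquad \ga - 1 \le \sum_i u_i^2 \le \ga, \qquad
\sum_i u_i^3 \le C \ga.
\]
\end{lemma}

\begin{proof}
Put $\eta = (C+2)\ga^{-2/3}$, $w = \ga^{-1/3}$ and $y = (1 - \eta) u$, with $\ga$
large. Then
\[
\sum_i y_i = \ga - (C+2)\ga^{1/3}, \qquad
\ga - \sum_i y_i^2 = O(\ga^{1/3}), \qquad \sum_i y_i^3 \le C\ga.
\]
In the notation of Lemma \ref{lem8}, $y_i' \le y_i + w(y_i - y_i^2) + w^2 y_i^3$.
Hence $\sum_i y_i' \le \ga - 2\ga^{1/3} + O(1) < \ga$. For $a \ge 0$ we have
$a - \frac{a^2}{2} \le \ln(1+a) \le a - \frac{a^2}{2} + \frac{a^3}{3}$, so Lemma
\ref{lem8} gives
\[
W(y) \le \exp \Big[ w \Big( \sum_i y_i - \ga \Big)
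+ \frac{w^2}{2} \Big( \ga - \sum_i y_i^2 \Big)
+ \frac{w^3}{3} \sum_i y_i^3 \Big] \le e^{-2 + o(1)} \le \frac16 .
\]

Let $G(t) = \min\{W(tu), 1\}$. By Lemma \ref{lem2}(ii), $G$ is a distribution
function with density $\ga t^{\ga-1} q_\ga(u,t)$ on $(0, \xi_1(u))$. On this
interval the density is a product of positive affine functions, so it is
log-concave. The survival function of a log-concave density is log-concave
\cite{Prekopa}. We have shown that $1 - G(1-\eta) \ge \frac56$, and Lemmas
\ref{lem5} and \ref{lem2}(ii) give $1 - G(1) \le \frac23$. Therefore
\[
1 - G(1 + s\eta) \le (4/5)^s, \qquad s \ge 0.
\]
With $s = \ln \ga / \ln \frac54$, we obtain
$1 - \eta < \xi_c(u) \le 1 + s\eta$.
\end{proof}

We turn to Theorem \ref{thm3}. The Cauchy--Schwarz inequality gives
$K_n \le K_{n-1} + 1$, so $\ga \le K_{\bn} < \ga + 1$. By the strong law of large
numbers, $K_n/n \to \rho = \mu^2/(\mu^2 + \sigma^2)$ almost surely. Since
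$\bn \ge \ga$, it follows that $\ga/\bn \to \rho$.

Let $u = \ga \bX_{\bn}/S_{\bn}$. Then $\sum_i u_i = \ga$ and
$\sum_i u_i^2 = \ga^2/K_{\bn} \in [\ga - 1, \ga]$. The strong law also gives
$\sum_i u_i^3 = O(\ga)$ almost surely. By Lemma \ref{lem9},
\[
\frac{1}{\boldsymbol{t}_{\bn}} = \frac{S_{\bn}}{\ga \, \xi_c(u)}
= \frac{S_{\bn}}{\ga} \big( 1 + o(\bn^{-1/2}) \big).
\]
Whenever $\ga/n \to \rho \in (0,1)$, the normal approximation to the binomial
distribution gives
\[
p_n(c\de) = \frac{\ga}{n} \left[ 1 - (z_\de + o(1))
\sqrt{\frac{1-\rho}{\rho \, n}} \, \right].
\]
Since $(1-\rho)/\rho = \sigma^2/\mu^2$ and $S_{\bn}/\bn \to \mu$, the product of
the last two displays is the stated expansion of $\lmu_{\bn}$. Because $\bn/\ga$
tends to a positive constant, Anscombe's theorem \cite{Anscombe} shows that
$\sqrt{\bn} \, (S_{\bn}/\bn - \mu)/\sigma$ is asymptotically standard normal.
Hence $\Pr\{\lmu_{\bn} < \mu\} \to 1 - \de$.

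\section{Proof of Theorem 4}

We use the following result of Jogdeo and Samuels \cite{Jogdeo}.

\begin{lemma} \label{lem10}
If the expected number of successes in independent trials is an integer, then it
is a median of the number of successes. In particular, $\T(u) \ge \frac12$
whenever $u \in [0,1]^n$ and $\sum_i u_i = \ga$.
\end{lemma}

If $S_n \ge \ga \max_{i \le n} X_i > 0$, the lemma applies to
$u = \ga \bX_n/S_n$. So $\boldsymbol{t}_n \le \ga/S_n$ for $c = \frac12$. Theorem
\ref{thm1} with $\de = 2\alpha$ now shows that the probability in (I) is at most
$2\alpha$.

For the reverse inequality, let $X$ be a Bernoulli variable with mean
$\mu \in (0,1)$, and let $\ga \to \infty$. Choose $\lambda$ with
$P(\lambda) = \alpha$. Then $\lambda = \ga - (z_\alpha + o(1))\sqrt{\ga}$ with
$z_\alpha > 0$, so Lemma \ref{lem6} gives $p_n(\alpha) \ge \lambda/n$ for large
$\ga$ and all $n \ge \ga$. Suppose that
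\[
\frac{S_n}{n\mu} \ge \frac{\ga}{\lambda}
= 1 + \frac{z_\alpha + o(1)}{\sqrt{\ga}}
\qquad \text{for some } n \ge \frac{\ga}{\mu}.
\]
Then $S_n \ge \ga$ and $\frac{S_n}{\ga} p_n(\alpha) \ge \mu$, so the event in (I)
occurs. With $n = \lceil s\ga/\mu \rceil$, Donsker's theorem shows that
$(S_n - n\mu)/\sqrt{\ga(1-\mu)}$ converges weakly, on bounded intervals of $s$,
to a standard Brownian motion $\beta(s)$. The lower limit of the probability in
(I) is therefore at least
\[
\Pr \left\{ \sup_{s \ge 1} \frac{\beta(s)}{s} > \frac{z_\alpha}{\sqrt{1-\mu}}
\right\}
= 2 \Pr \left\{ \beta(1) > \frac{z_\alpha}{\sqrt{1-\mu}} \right\},
\]
where the equality comes from time inversion and the reflection principle. The
right side tends to $2\alpha$ as $\mu \to 0$. The assertion about Theorem
\ref{thm2} follows because $K_n \ge S_n/\max_{i \le n} X_i$. This proves (I).

For (II), let the $X_n$ be independent, with $X_n = an$ with probability $1/(an)$
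and $X_n = 0$ otherwise. The number of positive terms with
$2^k < n \le 2^{k+1}$ converges in distribution, as $k \to \infty$, to a Poisson
variable with mean $(\ln 2)/a$. These numbers are independent, so almost surely
one of them is at least $2\ga$. For that $k$ and $m = 2^{k+1}$,
\[
S_m \ge 2\ga \cdot a 2^k = \ga a m \ge \ga \max_{i \le m} X_i .
\]
Hence $K_m \ge \ga$ and $\bn < \infty$. A zero observation does not change $K_n$,
so $X_{\bn} = a\bn$. Consequently $S_{\bn}/\bn \ge a$.

\begin{thebibliography}{99}

\bibitem{Agarwal} M. Agarwal, D. Vats and V. Elvira, ``A principled stopping rule
for importance sampling,'' arXiv:2108.13289, 2021.

\bibitem{Anderson} T. W. Anderson and S. M. Samuels, ``Some inequalities among
binomial and Poisson probabilities,'' {\it Proc. Fifth Berkeley Symp. Math.
Statist. Probab.}, vol. 1, pp. 1--12, 1967.

\bibitem{Anscombe} F. J. Anscombe, ``Large-sample theory of sequential
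estimation,'' {\it Proc. Cambridge Philos. Soc.}, vol. 48, pp. 600--607, 1952.

\bibitem{Bahadur} R. R. Bahadur and L. J. Savage, ``The nonexistence of certain
statistical procedures in nonparametric problems,'' {\it Ann. Math. Statist.},
vol. 27, pp. 1115--1122, 1956.

\bibitem{Bollobas} B. Bollob\'as, ``Relations between sets of complete
subgraphs,'' {\it Proc. Fifth British Combinatorial Conference}, pp. 79--84,
1976.

\bibitem{Chatterjee} S. Chatterjee and P. Diaconis, ``The sample size required in
importance sampling,'' {\it Ann. Appl. Probab.}, vol. 28, pp. 1099--1135, 2018.

\bibitem{Chen07} X. Chen, ``Inverse sampling for nonasymptotic sequential
estimation of bounded variable means,'' arXiv:0711.2801, 2007.

\bibitem{Chen08} X. Chen, ``Interval estimation of bounded variable means via
inverse sampling,'' arXiv:0802.3539, 2008.

\bibitem{Dagum} P. Dagum, R. Karp, M. Luby and S. Ross, ``An optimal algorithm
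for Monte Carlo estimation,'' {\it SIAM J. Comput.}, vol. 29, pp. 1484--1496,
2000.

\bibitem{Gaffke} N. Gaffke, ``Three test statistics for a nonparametric one-sided
hypothesis on the mean of a nonnegative variable,'' {\it Math. Methods Statist.},
vol. 14, pp. 451--467, 2005.

\bibitem{Haldane} J. B. S. Haldane, ``On a method of estimating frequencies,''
{\it Biometrika}, vol. 33, pp. 222--225, 1945.

\bibitem{Jogdeo} K. Jogdeo and S. M. Samuels, ``Monotone convergence of binomial
probabilities and a generalization of Ramanujan's equation,'' {\it Ann. Math.
Statist.}, vol. 39, pp. 1191--1195, 1968.

\bibitem{Kish} L. Kish, {\it Survey Sampling}, Wiley, 1965.

\bibitem{Manole} T. Manole and A. Ramdas, ``Martingale methods for sequential
estimation of convex functionals and divergences,'' {\it IEEE Trans. Inform.
Theory}, vol. 69, 2023.

\bibitem{MingA} J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith,
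``Combining e-values using demi-supermartingales,'' arXiv:2603.10329, 2026.

\bibitem{MingB} J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith,
``A triply efficient finite-sample confidence interval for bounded means,''
arXiv:2607.18661, 2026.

\bibitem{Nadas} A. N\'adas, ``An extension of a theorem of Chow and Robbins on
sequential confidence intervals for the mean,'' {\it Ann. Math. Statist.},
vol. 40, pp. 667--671, 1969.

\bibitem{Prekopa} A. Pr\'ekopa, ``On logarithmic concave measures and
functions,'' {\it Acta Sci. Math. (Szeged)}, vol. 34, pp. 335--343, 1973.

\bibitem{Vlassis} N. Vlassis and P. S. Thomas, ``An exact distribution-free test
for means of nonnegative random variables,'' preprint, 2026; restated as
Theorem 2.1 of \cite{MingB}.

\bibitem{Waudby} I. Waudby-Smith and A. Ramdas, ``Estimating means of bounded
random variables by betting,'' {\it J. Roy. Statist. Soc. Ser. B}, vol. 86,
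pp. 1--27, 2024.

\bibitem{Zhu} Y. Zhu and J. C. Duchi, ``Finite-sample nonparametric mean tests:
Leave-one-out duality and asymptotic optimality,'' arXiv:2609.05360, 2026.

\end{thebibliography}

\end{document}
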